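\documentclass[article]{siamart250211}

\usepackage{amssymb}
\newsiamremark{assumption}{Assumption}
\newsiamremark{remark}{Remark}

\title{On a short proof of a quantitative second-order condition for elliptic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{A short proof of a quantitative second-order condition}{}

\begin{document}
\maketitle

\begin{abstract}
This paper simplifies the proof of a sufficient second-order condition that Fuica and Jork obtained for semilinear elliptic control problems without a Tikhonov term. The condition applies when the adjoint state has no critical points in a band of levels. It rests on the exponential decay, across such a band, of the $L^2$-norms on superlevel sets of solutions to a homogeneous elliptic equation. For symmetric Lipschitz leading coefficients and a bounded nonnegative potential, we derive this decay from Caccioppoli's identity, the Aubin--Nitsche duality argument and one change of variables. The proof uses no boundary charts, conormal derivatives, Rellich identities or elliptic regularity, and the function defining the level sets need only be $C^1$ instead of $C^{1,\vartheta}$. The uniform trace estimate and the coercivity estimate of Fuica and Jork follow.
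\end{abstract}

\section{Introduction}
\label{sec1}
In nonconvex PDE-constrained optimization, a stationary control is usually shown to be locally optimal through a lower bound for the second variation. If the objective contains no Tikhonov term, this bound is formulated in the $L^2$-norm of the linearized state, see Casas \cite{Casas2012} and Casas and Mateos \cite{CasasMateos2020}. Checking such a bound at a given control is a separate problem. R\"osch and Wachsmuth \cite{RoeschWachsmuth2008} studied it for regularized objectives, and Fuica and Jork \cite{FJ} recently gave a quantitative criterion for unregularized ones. Our aim is a short proof of their criterion and of the elliptic theorem behind it.

The problem treated in \cite{FJ} is to minimize
\[
J(u):=\frac12\int_\Omega(y_u-y_d)^2\,dx\quad\text{over}\quad\mathcal U:=\{u\in L^2(\Omega):\alpha\le u\le\beta\text{ a.e.}\},
\]
where $\alpha<\beta$, the data are as in Assumption \ref{AS2}, and
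\begin{equation}
\label{state}
-\operatorname{div}(A\nabla y_u)+f(\cdot,y_u)=u\quad\text{in }\Omega,\qquad y_u=0\quad\text{on }\partial\Omega.
\end{equation}
At a stationary control $\bar u$ with state $\bar y$ and adjoint state $\bar p$, one has
\[
J''(\bar u)[h,h]=\int_\Omega\bar c\,z_h^2\,dx,\qquad\bar c:=1-\bar pf_{yy}(\cdot,\bar y),
\]
where $z_h$ is the linearized state. The weight $\bar c$ can be negative only where $|\bar p|$ is large. Critical directions vanish there, so that $z_h$ solves a homogeneous equation in this region. Coercivity follows if only a small fraction of the $L^2$-norm of $z_h$ can be located in it.

This leads to a linear problem. Let $Lz:=-\operatorname{div}(A\nabla z)+az$, with $A$ symmetric, Lipschitz and uniformly elliptic, and with $0\le a\in L^\infty(\Omega)$. Let $\phi\ge0$ be a Lipschitz function that vanishes on $\partial\Omega$, is $C^{1,\vartheta}$ near $[\phi\ge\tau_1/2]$, and satisfies $|\nabla\phi|\ge\mu>0$ on $[\tau_1\le\phi\le\sigma_1]$, where $0<\tau_1<\sigma_1$. Put $\Omega_s:=[\phi>s]$ and $\theta(s):=\|z\|_{L^2(\Omega_s)}^2$. The main elliptic result \cite[Theorem 5.6]{FJ} says that, if $Lz=0$ in $\Omega_\tau$ with $\tau_1\le\tau<\sigma_1$, then $\theta\le-C_0\theta'$ a.e. in $(\tau,\sigma_1)$, and hence
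\begin{equation}
\label{intro-decay}
\theta(s_2)\le\exp\left(-\frac{s_2-s_1}{C_0}\right)\theta(s_1),\qquad\tau\le s_1<s_2\le\sigma_1.
\end{equation}
It is deduced there from the trace estimate
\begin{equation}
\label{intro-trace}
\|z\|_{L^2(\Omega_s)}\le\widehat C\|z\|_{L^2(\partial\Omega_s)},
\end{equation}
with $\widehat C$ independent of $s$. Most of the work goes into \eqref{intro-trace}. The boundaries $\partial\Omega_s$ are covered by charts with uniform bounds \cite[Lemma 5.4]{FJ}. These bounds are then tracked through Ne\v cas' theory of conormal derivatives \cite[Chapter 5]{Necas2012}, which involves an extension operator, the Rellich identity and an approximation by smooth domains \cite[Lemma 5.5 and Appendix A]{FJ}. As \eqref{intro-decay} contains only volume integrals, we ask:
\medskip

\emph{Can the decay be obtained from the weak formulation alone, without estimating any derivative on $\partial\Omega_s$?}

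\medskip
It can. Cut $z$ off linearly in $\phi$ between the levels $s$ and $s+\varepsilon$. By Caccioppoli's identity, the resulting function has energy at most $C\varepsilon^{-2}(\theta(s)-\theta(s+\varepsilon))$. It is also orthogonal in energy to $H_0^1(\Omega_{s+\varepsilon})$, just as a Galerkin error is orthogonal to the trial space. A duality argument therefore bounds its squared $L^2$-norm by $C\varepsilon$ times its energy. The outcome is
\begin{equation}
\label{intro-strip}
\theta(s+\varepsilon)\le C_0\,\frac{\theta(s)-\theta(s+\varepsilon)}{\varepsilon},
\end{equation}
and it remains to let $\varepsilon\to0$.

The ingredients have well-known sources. The cutoff and the energy identity are those of \cite[Theorem 4.1]{FJ}, where Poincar\'e's inequality is applied next and gives an estimate of the form \eqref{intro-strip} with $\varepsilon^2$ in the denominator. The duality argument is due to Aubin \cite{Aubin1967} and Nitsche \cite{Nitsche1968}, and a dual Dirichlet problem also appears in \cite[Lemma 5.5]{FJ}. The approximation property that it requires, Lemma \ref{LEapprox}, is a domain perturbation estimate of the kind established by Savar\'e and Schimperna \cite{SavareSchimperna2002}. We prove it by comparing the energy of a solution with that of a displaced copy, an idea we take from Savar\'e \cite{Savare1998}. For related estimates under deformations of the domain, see \cite{ArrietaBarbatis} and \cite[Lemma 4.2]{DLPV}. What we add is the combination of these tools, with the following consequences.

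\begin{enumerate}
\item We obtain a self-contained proof of \cite[Theorem 5.6]{FJ}. It works for any bounded open set in $\mathbb R^n$, $n\ge2$, and with $C^1$ in place of $C^{1,\vartheta}$.
\item The trace estimate \eqref{intro-trace} is no longer an input. It follows from \eqref{intro-strip} by one application of the divergence theorem.
\item The coercivity estimate of \cite[Section 6]{FJ} follows under the hypotheses made there, with an explicit admissible value of $C_0$.
\end{enumerate}

Section \ref{sec2} fixes the setting of the control problem. Section \ref{sec3}, which can be read independently, proves the elliptic estimates, and Section \ref{sec4} applies them to the second variation. Two textbook integration formulas are stated in the appendix.

\section{Assumptions and preliminaries}
\label{sec2}
For the control problem we keep the hypotheses of \cite{FJ}.

\begin{assumption}
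\label{AS2}
The data have these properties.
\begin{enumerate}
\item The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is bounded and of class $C^{1,1}$, and $y_d\in L^r(\Omega)$ for some $r>n$.
\item The matrix $A\in C^{0,1}(\overline\Omega;\mathbb R^{n\times n})$ is symmetric and uniformly elliptic.
\item The Carath\'eodory function $f$ is $C^2$ in $y$, with $f(\cdot,0)\in L^\infty(\Omega)$ and $f_y\ge0$. For $y$ in any bounded interval, $f_y$ and $f_{yy}$ are bounded and $f_{yy}$ is uniformly continuous in $y$, in each case uniformly for a.e. $x\in\Omega$.
\end{enumerate}
\end{assumption}

We recall some standard facts, see \cite{Casas2012,CasasMateos2020} and the references in \cite[Section 2]{FJ}. For $u\in L^2(\Omega)$, equation \eqref{state} has a unique solution in $H_0^1(\Omega)\cap C(\overline\Omega)$, and $J$ is $C^2$ on $L^2(\Omega)$. Fix a stationary $\bar u\in\mathcal U$, that is, $J'(\bar u)(u-\bar u)\ge0$ for all $u\in\mathcal U$. With $\bar y:=y_{\bar u}$ and $\mathcal L:=-\operatorname{div}(A\nabla\,\cdot\,)+f_y(\cdot,\bar y)$, define $\bar p,z_h\in H_0^1(\Omega)$ by
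\[
\mathcal L\bar p=\bar y-y_d,\qquad\mathcal Lz_h=h\in L^2(\Omega).
\]
Then $\bar p\in W^{2,r}(\Omega)\subset C^1(\overline\Omega)$ by \cite[Theorems 9.15 and 7.26]{GT}, and
\begin{equation}
\label{second}
J''(\bar u)[h,h]=\int_\Omega\bar c\,z_h^2\,dx,\qquad\bar c=1-\bar pf_{yy}(\cdot,\bar y).
\end{equation}

\begin{definition}
\label{DE2}
For $\tau>0$, let $K_{\bar p}^\tau$ be the space of all $h\in L^2(\Omega)$ that vanish a.e. on $[|\bar p|>\tau]$. Its intersection with the tangent cone to $\mathcal U$ at $\bar u$ is the extended critical cone $C_{\bar u}^\tau$. For $k>0$, put
\[
m:=\|f_{yy}(\cdot,\bar y)\|_{L^\infty(\Omega)},\quad\delta(k):=1-mk,\quad M(k):=\|\max\{-\bar c,0\}\|_{L^\infty([|\bar p|\ge k])}.
\]
\end{definition}

Directly from these definitions, almost everywhere,
\begin{equation}
\label{curv}
\bar c\ge\delta(k)\quad\text{on }[|\bar p|\le k],\qquad\bar c\ge-M(k)\quad\text{on }[|\bar p|>k].
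\end{equation}

\section{Elliptic estimates on superlevel sets}
\label{sec3}
The hypotheses of this section are implied by \cite[Assumption 5.1]{FJ}.

\begin{assumption}
\label{AS3}
The set $\Omega\subset\mathbb R^n$, $n\ge2$, is bounded and open. The operator is $Lz=-\operatorname{div}(A\nabla z)+az$, where $0\le a\in L^\infty(\Omega)$ and $A$ is symmetric, Lipschitz on $\overline\Omega$ with constant $L_A$, and has eigenvalues in $[\lambda_A,\Lambda_A]\subset(0,\infty)$. The function $\phi\in W^{1,\infty}(\Omega)\cap C(\overline\Omega)$ is nonnegative and vanishes on $\partial\Omega$. For some $0<\tau_1<\sigma_1$ and $\mu>0$, it is $C^1$ on an open set $U\subset\Omega$ containing $[\phi\ge\tau_1]$, and
\[
|\nabla\phi|\ge\mu\quad\text{on }K:=[\tau_1\le\phi\le\sigma_1].
\]
\end{assumption}

Matrices carry the operator norm. We write
\[
\Omega_s:=[\phi>s],\qquad\Gamma_s:=[\phi=s],\qquad L_*:=\max\{\|\nabla\phi\|_{L^\infty(\Omega)},\mu\}.
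\]
The functions $\phi$ and $\nabla\phi$, and all elements of $H_0^1(\Omega_s)$, are extended by zero to $\mathbb R^n$. The symbol $\|\cdot\|$ denotes the norm of $L^2(\mathbb R^n)$, and $C_\Omega$ is the Poincar\'e constant of $H_0^1(\Omega)$. When $s$ is fixed, we set
\[
B(v,w):=\int_{\Omega_s}(A\nabla v\cdot\nabla w+avw)\,dx,\qquad B(v):=B(v,v).
\]
Thus $Lz=0$ weakly in $\Omega_s$ means that $B(z,\varphi)=0$ for all $\varphi\in H_0^1(\Omega_s)$.

Since $K$ is a compact subset of $U$, we can fix $r_0>0$ such that
\begin{equation}
\label{radius}
x\in K,\ |y-x|<r_0\quad\Longrightarrow\quad y\in U\ \text{ and }\ |\nabla\phi(y)-\nabla\phi(x)|\le\frac\mu2.
\end{equation}
In the H\"older setting of \cite{FJ}, the radius $r_*$ of \cite[Definition 5.3]{FJ} is one possible choice. The constants $C$, $C_0$, $C_1$ below depend only on $n$, $C_\Omega$, $\lambda_A$, $\Lambda_A$, $L_A$, $\|a\|_{L^\infty(\Omega)}$, $L_*$, $\mu$ and $r_0$.

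\subsection{Deformation of the superlevel sets}
A single vector field serves all levels, which is why no constant will depend on $s$. Let $\eta\ge0$ be the standard mollifier supported in the ball of radius $r_0$, and set
\[
X:=\frac{3}{\mu^2}\,\eta*\nabla\phi\in C_c^\infty(\mathbb R^n;\mathbb R^n).
\]
Then $|X|\le X_0:=3L_*/\mu^2$ and $|DX|\le X_1:=X_0\|\nabla\eta\|_{L^1}$. Let $\Phi_t$, $t\in\mathbb R$, be the flow of $X$.

\begin{lemma}
\label{LEflow}
There is $\varepsilon_0\in(0,1]$ such that $X\cdot\nabla\phi>1$ on $[\tau_1\le\phi\le\sigma_1+\varepsilon_0]$, and
\[
\Phi_\varepsilon(\Omega_s)\subset\Omega_{s+\varepsilon}\qquad\forall s\in[\tau_1,\sigma_1],\ \varepsilon\in(0,\varepsilon_0].
\]
\end{lemma}

\begin{proof}
By \eqref{radius}, $X\cdot\nabla\phi\ge3\mu^{-2}|\nabla\phi|(|\nabla\phi|-\mu/2)\ge3/2$ on $K$. Hence $\phi>\sigma_1$ on the compact set $[\phi\ge\tau_1]\cap[X\cdot\nabla\phi\le1]$, which gives $\varepsilon_0$. For $x\in\Omega_s$, the continuous function $\psi(t):=\phi(\Phi_t(x))-s-t$ is positive at $t=0$. At a first zero $t_0\in(0,\varepsilon_0]$ we would have $\psi'(t_0)=(X\cdot\nabla\phi)(\Phi_{t_0}(x))-1>0$, which is impossible. So $\psi>0$ on $[0,\varepsilon_0]$.
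\end{proof}

Transporting a solution of the Dirichlet problem along this flow produces a good approximation from the smaller set.

\begin{lemma}
\label{LEapprox}
There is $C_1>0$ with the following property. Let $s\in[\tau_1,\sigma_1]$, $\varepsilon\in(0,\varepsilon_0]$ and $g\in L^2(\Omega_s)$, and let $w\in H_0^1(\Omega_s)$ be the weak solution of $Lw=g$ in $\Omega_s$. Then $v:=w\circ\Phi_{-\varepsilon}$ belongs to $H_0^1(\Omega_{s+\varepsilon})$ and
\[
B(v-w)\le C_1\varepsilon\|g\|_{L^2(\Omega_s)}^2.
\]
\end{lemma}

\begin{proof}
By Gronwall's inequality, for $|t|\le1$ and all $x$,
\[
|\Phi_t(x)-x|+|D\Phi_t(x)^{\pm1}-I|+|\det D\Phi_t(x)-1|\le C|t|.
\]
Consider first an arbitrary $w\in C_c^\infty(\Omega_s)$. Then $v\in C_c^\infty(\Omega_{s+\varepsilon})$ by Lemma \ref{LEflow}. We have $v-w=-\int_0^\varepsilon(X\cdot\nabla w)\circ\Phi_{-t}\,dt$, and the Jacobians are bounded, so
\begin{equation}
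\label{shift0}
\|v-w\|\le C\varepsilon\|\nabla w\|.
\end{equation}
The substitution $y=\Phi_\varepsilon(x)$ turns $\int A\nabla v\cdot\nabla v\,dy$ into $\int A_\varepsilon\nabla w\cdot\nabla w\,dx$, where
\[
A_\varepsilon:=(\det D\Phi_\varepsilon)\,(D\Phi_\varepsilon)^{-1}(A\circ\Phi_\varepsilon)(D\Phi_\varepsilon)^{-\top}\quad\text{on }\Omega_s.
\]
As $A$ is Lipschitz, $|A_\varepsilon-A|\le C\varepsilon$. With \eqref{shift0} and Poincar\'e's inequality,
\begin{equation}
\label{shift1}
B(v)-B(w)=\int_{\Omega_s}\bigl((A_\varepsilon-A)\nabla w\cdot\nabla w+a(v+w)(v-w)\bigr)\,dx\le C\varepsilon\|\nabla w\|^2.
\end{equation}
Composition with $\Phi_{-\varepsilon}$ is continuous on $H^1(\mathbb R^n)$. By density, every $w\in H_0^1(\Omega_s)$ satisfies $v\in H_0^1(\Omega_{s+\varepsilon})$, \eqref{shift0} and \eqref{shift1}.

Now let $Lw=g$. Testing with $w$ gives $\|\nabla w\|\le C_\Omega\lambda_A^{-1}\|g\|_{L^2(\Omega_s)}$. Testing with $v-w\in H_0^1(\Omega_s)$ gives
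\begin{align*}
B(v-w)&=B(v)-B(w)-2B(w,v-w)\\
&=B(v)-B(w)-2\int_{\Omega_s}g(v-w)\,dx.
\end{align*}
The claim follows from \eqref{shift0} and \eqref{shift1}.
\end{proof}

\subsection{The decay theorem}
The next lemma is the estimate \eqref{intro-strip}.

\begin{lemma}
\label{LEstrip}
Set $C_0:=C_1\Lambda_AL_*^2$. If $s\in[\tau_1,\sigma_1]$, $\varepsilon\in(0,\varepsilon_0]$, and $z\in H^1(\Omega_s)$ solves $Lz=0$ weakly in $\Omega_s$, then
\begin{equation}
\label{strip}
\int_{\Omega_{s+\varepsilon}}z^2\,dx\le\frac{C_0}{\varepsilon}\int_{[s<\phi<s+\varepsilon]}z^2\,dx.
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta:=\min\{1,(\phi-s)_+/\varepsilon\}$ and $e:=\zeta z$. The functions $(\zeta-1/j)_+z$ have compact support in $\Omega_s$ and tend to $e$ in $H^1(\Omega_s)$ as $j\to\infty$. Hence $e$, and with it $\zeta e$, lies in $H_0^1(\Omega_s)$. Since $B(z,\zeta e)=0$, the product rule gives Caccioppoli's identity and the bound
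\begin{equation}
\label{cacc}
B(e)=\int_{\Omega_s}z^2A\nabla\zeta\cdot\nabla\zeta\,dx\le\frac{\Lambda_AL_*^2}{\varepsilon^2}\int_{[s<\phi<s+\varepsilon]}z^2\,dx.
\end{equation}
Take $w$ and $v$ from Lemma \ref{LEapprox} with $g=e$. Because $v\in H_0^1(\Omega_{s+\varepsilon})$ and $e=z$ on $\Omega_{s+\varepsilon}$, we have $B(v,e)=B(v,z)=0$. By the Cauchy--Schwarz inequality for $B$,
\[
\|e\|^2=B(w,e)=B(w-v,e)\le(C_1\varepsilon)^{1/2}\|e\|\,B(e)^{1/2}.
\]
Thus $\int_{\Omega_{s+\varepsilon}}z^2\,dx\le\|e\|^2\le C_1\varepsilon B(e)$, and \eqref{cacc} yields \eqref{strip}.
\end{proof}

\begin{theorem}
\label{THmain}
Suppose that Assumption \ref{AS3} is satisfied, that $\tau\in[\tau_1,\sigma_1)$, and that $z\in H^1(\Omega_\tau)$ is a weak solution of $Lz=0$ in $\Omega_\tau$. Then $\theta(s):=\|z\|_{L^2(\Omega_s)}^2$ is absolutely continuous on $[\tau,\sigma_1]$, and
\begin{equation}
\label{ode}
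-\theta'(s)\ge\frac{1}{C_0}\theta(s)\quad\text{for a.e. }s\in(\tau,\sigma_1).
\end{equation}
Consequently, whenever $\tau\le s_1<s_2\le\sigma_1$,
\begin{equation}
\label{decay}
\|z\|_{L^2(\Omega_{s_2})}^2\le\exp\left(-\frac{s_2-s_1}{C_0}\right)\|z\|_{L^2(\Omega_{s_1})}^2.
\end{equation}
Here $C_0$ is the constant of Lemma \ref{LEstrip}, which does not depend on $z$, $\tau$, $s_1$ or $s_2$.
\end{theorem}

\begin{proof}
As $|\nabla\phi|\ge\mu$ on $K$, the coarea formula (Theorem \ref{coarea}) gives
\begin{equation}
\label{ac}
\theta(\tau)-\theta(s)=\int_\tau^s\int_{\Gamma_t}\frac{z^2}{|\nabla\phi|}\,d\mathcal H^{n-1}\,dt,\qquad s\in[\tau,\sigma_1],
\end{equation}
for any Borel representative of $z$. So $\theta$ is absolutely continuous. Lemma \ref{LEstrip} gives $\theta(s+\varepsilon)\le C_0(\theta(s)-\theta(s+\varepsilon))/\varepsilon$. Letting $\varepsilon\to0$ at the points where $\theta$ is differentiable, we get \eqref{ode}. Hence $\exp(s/C_0)\theta(s)$ is nonincreasing, which is \eqref{decay}.
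\end{proof}

\begin{remark}
\label{REexplicit}
Since only the limit $\varepsilon\to0$ is used, the constant can be made explicit. From $D\Phi_\varepsilon=I+\varepsilon DX+O(\varepsilon^2)$ we get
\[
|A_\varepsilon-A|\le\varepsilon\bigl((n+2)\Lambda_AX_1+L_AX_0\bigr)+O(\varepsilon^2),
\]
and \eqref{shift0} holds with $C=X_0+O(\varepsilon)$. Inserting these bounds in the proof of Lemma \ref{LEapprox} shows that Theorem \ref{THmain} also holds with
\[
C_0=\Lambda_AL_*^2\left[\frac{C_\Omega^2}{\lambda_A^2}\Bigl((n+2)\Lambda_AX_1+\bigl(L_A+2C_\Omega\|a\|_{L^\infty(\Omega)}\bigr)X_0\Bigr)+\frac{2C_\Omega X_0}{\lambda_A}\right].
\]
\end{remark}

\subsection{The trace estimate as a consequence}
In \cite{FJ} the decay constant is written as $\widehat C^2L_*$, with $\widehat C$ from \eqref{intro-trace}. The application does not need this form, but we recover it, together with \eqref{intro-trace}, so that every assertion of \cite[Lemma 5.5 and Theorem 5.6]{FJ} is covered.

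For $s\in[\tau_1,\sigma_1]$, the implicit function theorem shows that $\Omega_s$ is either empty or has the $C^1$ boundary $\Gamma_s$. Let $\gamma_s:H^1(\Omega_s)\to L^2(\Gamma_s)$ be the trace operator and $\nu_s$ the outer unit normal. No uniformity in $s$ is needed for these facts.

\begin{corollary}
\label{COtrace}
Under Assumption \ref{AS3}, the constant $\widehat C:=(C_0X_0)^{1/2}$, with $C_0$ from Lemma \ref{LEstrip}, satisfies
\begin{equation}
\label{trace}
\|z\|_{L^2(\Omega_s)}\le\widehat C\|\gamma_sz\|_{L^2(\Gamma_s)}
\end{equation}
for all $s\in[\tau_1,\sigma_1]$ and all weak solutions $z\in H^1(\Omega_s)$ of $Lz=0$. Moreover, if $\widehat C>0$ is any constant with this property, then \eqref{ode} and \eqref{decay} hold with $\widehat C^2L_*$ in place of $C_0$.
\end{corollary}

\begin{proof}
Let $\zeta$ be the cutoff from the proof of Lemma \ref{LEstrip}. The divergence theorem (Theorem \ref{gauss}) for $z^2(1-\zeta)X$ reads
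\[
\frac1\varepsilon\int_{[s<\phi<s+\varepsilon]}z^2X\cdot\nabla\phi\,dx=\int_{\Omega_s}(1-\zeta)\operatorname{div}(z^2X)\,dx-\int_{\Gamma_s}(\gamma_sz)^2X\cdot\nu_s\,d\mathcal H^{n-1}.
\]
By Lemmas \ref{LEflow} and \ref{LEstrip}, the left side is at least $C_0^{-1}\|z\|_{L^2(\Omega_{s+\varepsilon})}^2$. As $\varepsilon\to0$, the first integral on the right tends to zero by dominated convergence. Since $|X|\le X_0$, we obtain \eqref{trace}.

Now let $z$ be as in Theorem \ref{THmain}, and choose $z_j\in C^\infty(\overline{\Omega_\tau})$ with $z_j\to z$ in $H^1(\Omega_\tau)$. Then $z_j\to\gamma_sz$ in $L^2(\Gamma_s)$ for each $s\in(\tau,\sigma_1)$. By the coarea formula, a subsequence tends to $z|_{\Gamma_s}$ in $L^2(\Gamma_s)$ for a.e. such $s$. So $z|_{\Gamma_s}=\gamma_sz$ for a.e. $s$, and \eqref{ac} and \eqref{trace} give
\[
-\theta'(s)\ge\frac{1}{L_*}\|\gamma_sz\|_{L^2(\Gamma_s)}^2\ge\frac{\theta(s)}{\widehat C^2L_*}.
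\]
Integration, as before, gives \eqref{decay} with this constant.
\end{proof}

\section{Application to the second variation}
\label{sec4}
We return to the setting of Section \ref{sec2} and impose the gradient condition of \cite[Section 6]{FJ}.

\begin{assumption}
\label{AS4}
For some $0<\tau_1<\sigma_1$ and $\mu>0$, we have $|\nabla\bar p|\ge\mu$ on $[\tau_1\le|\bar p|\le\sigma_1]$.
\end{assumption}

The function $|\bar p|$ belongs to $W^{1,\infty}(\Omega)\cap C(\overline\Omega)$ and vanishes on $\partial\Omega$. On the open set $U=[\bar p\ne0]$ it is $C^1$, with $|\nabla|\bar p||=|\nabla\bar p|$. Hence Assumption \ref{AS3} holds for $\phi=|\bar p|$ and $L=\mathcal L$. Let $C_0$ be any constant for which Theorem \ref{THmain} holds with these data, for instance that of Remark \ref{REexplicit} or the constant $\widehat C^2L_*$ of Corollary \ref{COtrace}.

\begin{corollary}
\label{COcoercive}
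Suppose that Assumptions \ref{AS2} and \ref{AS4} hold at the stationary control $\bar u$, and let $\tau_1\le\tau<k\le\sigma_1$ with $mk<1$. Then all $h\in K_{\bar p}^\tau$, and in particular all $h\in C_{\bar u}^\tau$, satisfy
\begin{equation}
\label{coercive}
J''(\bar u)[h,h]\ge\left[\delta(k)-\bigl(\delta(k)+M(k)\bigr)\exp\left(-\frac{k-\tau}{C_0}\right)\right]\|z_h\|_{L^2(\Omega)}^2.
\end{equation}
The factor in brackets is positive exactly when
\begin{equation}
\label{criterion}
M(k)<\delta(k)\left[\exp\left(\frac{k-\tau}{C_0}\right)-1\right].
\end{equation}
\end{corollary}

\begin{proof}
Since $h=0$ a.e. on $\Omega_\tau=[|\bar p|>\tau]$, we have $\mathcal Lz_h=0$ weakly there. Theorem \ref{THmain} gives
\[
\|z_h\|_{L^2(\Omega_k)}^2\le\exp\left(-\frac{k-\tau}{C_0}\right)\|z_h\|_{L^2(\Omega)}^2.
\]
By \eqref{second} and \eqref{curv},
\[
J''(\bar u)[h,h]\ge\delta(k)\|z_h\|_{L^2(\Omega)}^2-\bigl(\delta(k)+M(k)\bigr)\|z_h\|_{L^2(\Omega_k)}^2.
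\]
As $\delta(k)+M(k)>0$, the two inequalities combine to \eqref{coercive}. Solving for $M(k)$ in the positivity condition gives \eqref{criterion}.
\end{proof}

\begin{remark}
The quadratic growth and the stability under perturbations in \cite[Sections 6 and 7]{FJ} depend on the level-set theory only through \eqref{coercive}. Their proofs can therefore be based on Corollary \ref{COcoercive} without change, and we do not repeat them.
\end{remark}

\appendix
\section{Auxiliary formulas}
Both statements below are classical, see \cite[Sections 3.4, 4.2 and 4.3]{EG}. The second is used only in Corollary \ref{COtrace}.

\begin{theorem}[Coarea formula]
\label{coarea}
If $U\subset\mathbb R^n$ is open, $\phi\in C^1(U)$, and $g:U\to[0,\infty]$ is Borel measurable, then
\[
\int_Ug|\nabla\phi|\,dx=\int_{\mathbb R}\int_{U\cap[\phi=t]}g\,d\mathcal H^{n-1}\,dt.
\]
\end{theorem}

\begin{theorem}[Divergence theorem]
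\label{gauss}
Let $D\subset\mathbb R^n$ be a bounded open set with $C^1$ boundary and outer unit normal $\nu$. Then $C^\infty(\overline D)$ is dense in $H^1(D)$, restriction to $\partial D$ extends to a bounded map $\gamma:H^1(D)\to L^2(\partial D)$, and
\[
\int_D\operatorname{div}(z^2Y)\,dx=\int_{\partial D}(\gamma z)^2\,Y\cdot\nu\,d\mathcal H^{n-1}
\]
for all $z\in H^1(D)$ and $Y\in W^{1,\infty}(D;\mathbb R^n)\cap C(\overline D;\mathbb R^n)$.
\end{theorem}

\end{document}
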